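# A short proof of convergence of the ABMART and ABEMML algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete deblurring with prior bounds calls for a solution of $y=Px$ in a box $a\le x\le b$. In 1998 Byrne introduced two block-iterative algorithms for this problem, ABMART and ABEMML. We give a short, self-contained proof of both of his convergence theorems. The hypotheses are that $P$ is non-negative with column sums at most one in each block, that the bounds are finite, that the starting vector is strictly inside the box, and that $Pa<y<Pb$. If the box contains a solution, both algorithms converge to one, for any choice of blocks. With a single block they converge, solution or not, to minimizers of their respective cross-entropy costs. The limit of ABMART is characterized by its Fermi–Dirac distance to the starting vector. Each algorithm needs only one estimate, which serves for both consistent and inconsistent data and comes from a single use of the non-negativity of the Kullback–Leibler distance.

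## 1. Introduction

After discretization, removing blur from an image amounts to solving a linear system $y=Px$, where $P$ is an $I$ by $J$ matrix. The data seldom determine $x$ well, so one adds prior information, often as bounds on its entries. Snyder *et al* [2] treated non-negativity constraints. In [1] Byrne allowed two-sided bounds $a\le x\le b$. He extended the multiplicative algebraic reconstruction technique (MART) and the expectation maximization maximum likelihood (EMML) method to algorithms called ABMART and ABEMML. He also notes a related algorithm of Vardi and Zhang [3] for bounded mixing probabilities. An application to transmission imaging appears in [4].

The convergence theorems of [1] are proved by minimizing surrogate functions. The longest part concerns ABEMML with inconsistent data. It follows the pattern of alternating minimization, due to Csiszár and Tusnády [5] and used for EMML by Vardi *et al* [6]; see also [7]. Without upper bounds, shorter proofs for EMML were found by Iusem [8] and by Zhao [9]. Zhao's proof, which applies Jensen's inequality at a minimizer, is the closest precedent for section 6 below. Modrzyk *et al* [10] build on it to obtain a rate for the cost when the EMML step is followed by an entropic proximal step.

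The MART family is now usually analysed as a Bregman gradient method, using the three-point identity of Chen and Teboulle [11] and relative smoothness, as in Bauschke *et al* [12]. Raus *et al* [13] do this for the simultaneous MART on a box.

In this paper we prove theorems 3.1 and 5.1 of [1] directly, using none of these results. We regard $(x-a,b-x)$ as a single vector whose entries come in pairs with fixed sums, a view implicit in the formulas of [1]. Each step is then a multiplication followed by a normalization of each pair. We arrange the estimates so that the normalization enters linearly and cancels. Section 7 says which ingredients are inherited and which are removed.

For $p,q>0$ the Kullback–Leibler distance is
$$KL(p,q)=p\log\frac pq+q-p, \tag{1.1}$$
with $KL(0,q)=q$ for $q\ge0$ and $KL(p,0)=+\infty$ for $p>0$. For vectors we sum over the entries. We have $KL\ge0$, with equality only when the arguments agree. For fixed $p$, the map $q\mapsto KL(p,q)$ is continuous into $[0,+\infty]$, and $KL(p,q^k)\to0$ if and only if $q^k\to p$. Products, quotients, logarithms, exponentials and inequalities of vectors are taken entrywise, and $\mathbf 1$ is a vector of ones.

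The indices $i=1,\dots,I$ are partitioned into blocks $S_1,\dots,S_N$, and step $k=0,1,\dots$ uses block $n=(k\bmod N)+1$. As in [1], we assume throughout that $a$ and $b$ are finite and that
$$P_{ij}\ge0,\qquad \sum_{i\in S_n}P_{ij}\le1\ \text{ for all } j,n,\qquad a<x^0<b,\qquad Pa<y<Pb. \tag{1.2}$$
The further normalization made in [1], that the columns sum to exactly one when $N=1$, will not be needed. Both algorithms are built from the ratios
$$p_i^k=\frac{(y-Pa)_i}{(Px^k-Pa)_i},\qquad q_i^k=\frac{(Pb-y)_i}{(Pb-Px^k)_i}. \tag{1.3}$$

## 2. From box constraints to paired variables

The map $x\mapsto\hat x=(x-a,b-x)$ identifies the box with the compact set
$$C=\{z\in R^{2J}: z\ge0,\ z_j+z_{J+j}=b_j-a_j \text{ for } j=1,\dots,J\}.$$
Call $\phi\in R^{2J}$ *paired* if $\phi_j=\phi_{J+j}$ for all $j$. Then
$$\langle z,\phi\rangle=\langle z',\phi\rangle\qquad\text{for } z,z'\in C \text{ and paired }\phi. \tag{2.1}$$
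In particular, for paired $\lambda>0$, for $z\in C$ and for positive $u,u'\in C$,
$$KL(\lambda z,\lambda u)-KL(\lambda z,\lambda u')=\langle\lambda z,\log(u'/u)\rangle. \tag{2.2}$$

Let $P^{(n)}$ and $y^{(n)}$ consist of the rows of $P$ and $y$ in block $n$, and set
$$Q^{(n)}=\begin{pmatrix}P^{(n)}&0\\0&P^{(n)}\end{pmatrix},\qquad v^{(n)}=\begin{pmatrix}y^{(n)}-P^{(n)}a\\ P^{(n)}b-y^{(n)}\end{pmatrix}.$$
Thus $y=Px$ if and only if $Q^{(n)}\hat x=v^{(n)}$ for every $n$. We write simply $Q$ and $v$ for the block in use. By (1.2), $v>0$ and $Q$ has no zero row, so $Qu>0$ whenever $u>0$. Moreover
$$\langle\mathbf 1,Qz\rangle=\langle\mathbf 1,v\rangle\qquad\text{for } z\in C, \tag{2.3}$$
because both sides equal $\sum_{i\in S_n}(Pb-Pa)_i$.

When $Qz>0$, put $r(z)=v/(Qz)$. For $u^k=\hat x^k$, the entries of $r(u^k)$ are the ratios (1.3) with $i\in S_n$.

To complete the column sums to one, we adjoin an index $i=0$ with
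$$Q_{0s}=1-\sum_{i\ge1}Q_{is}\ge0,\qquad r_0(z)=1.$$
This index is included in sums written $\sum_i$ or $\sum_{i,s}$, but not in matrix products or inner products. Hence $\sum_iQ_{is}=1$ for $s=1,\dots,2J$.

Each algorithm forms a positive vector $m=m(u)$ from the current point $u$ and multiplies $u_j/u_{J+j}$ by $m_j/m_{J+j}$. The new point $u'\in C$ is therefore given by
$$t:=\frac{u'}{u}=\frac mw,\qquad w_j=w_{J+j}=\frac{u_jm_j+u_{J+j}m_{J+j}}{u_j+u_{J+j}}. \tag{2.4}$$
All iterates are positive, and the normalizing vector $w$ is paired.

We finish each convergence proof with the following standard observation.

**Proposition 2.1.** *Let $\{u^k\}$ be positive vectors in $C$, all of whose cluster points lie in a set $Z\subseteq C$. Suppose that for each $z\in Z$ there is a vector $\lambda>0$ for which $\{KL(\lambda z,\lambda u^k)\}$ is non-increasing. Then $\{u^k\}$ converges to a point of $Z$.*

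**Proof.** By compactness there is a cluster point $z$. The corresponding non-increasing sequence tends to zero along a subsequence, so it tends to zero. Hence $u^k\to z$. □

## 3. The ABMART algorithm

The ABMART step, (3.1)–(3.4) in [1], determines $x_j^{k+1}\in(a_j,b_j)$ by
$$\frac{x_j^{k+1}-a_j}{b_j-x_j^{k+1}}=\frac{x_j^k-a_j}{b_j-x_j^k}\prod_{i\in S_n}\left(\frac{p_i^k}{q_i^k}\right)^{P_{ij}}. \tag{3.1}$$
This is (2.4) with the geometric means
$$m(u)=\exp\big(Q^T\log r(u)\big). \tag{3.2}$$
Define
$$\begin{aligned}f(x)&=KL(Px-Pa,y-Pa)+KL(Pb-Px,Pb-y),\\ \psi(x)&=KL(x-a,x^0-a)+KL(b-x,b-x^0).\end{aligned}$$

**Theorem 3.1** (Byrne [1])**.** *Assume (1.2). If $y=Px$ has a solution in the box $a\le x\le b$, then for every partition into blocks the ABMART sequence converges to the unique such solution with the least value of $\psi$. If $N=1$, then, with or without a solution, it converges to the unique vector with the least value of $\psi$ among the minimizers of $f$ over the box.*

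## 4. Proof of convergence of ABMART

Let $F(z)=KL(Qz,v)$ for the block in use. When $N=1$ we have $F(\hat x)=f(x)$.

By (2.4) and (3.2), $\log t=Q^T\log r(u)-\log w$. Since $\log w$ is paired, (2.1) gives
$$\langle z-z',\log t\rangle=\langle Qz-Qz',\log r(u)\rangle\qquad\text{for } z,z'\in C. \tag{4.1}$$
This identity yields both the estimate we need and the characterization of the limit.

**Proposition 4.1.** *For an ABMART step from $u$ to $u'$ and every $z\in C$,*
$$KL(z,u)-KL(z,u')\ge KL(Qz,Qu)+F(u')-F(z). \tag{4.2}$$

**Proof.** By (2.3), $\langle Qz,\log r(u)\rangle=KL(Qz,Qu)-F(z)$, and likewise with $u'$ in place of $z$. Also $\langle u',\log t\rangle=KL(u',u)$. So (2.2) with $\lambda=\mathbf 1$ and (4.1) with $z'=u'$ show that the left side of (4.2) minus the right side is $KL(u',u)-KL(Qu',Qu)$. With $\rho_i=(Qu')_i/(Qu)_i$ for $i\ge1$ and $\rho_0=1$, this equals
$$\sum_{i,s}Q_{is}\big[KL(u'_s,u_s)-u'_s\log\rho_i+(\rho_i-1)u_s\big]=\sum_{i,s}Q_{is}\,KL(u'_s,\rho_iu_s)\ge0.\qquad\square$$

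*The consistent case.* Let $Z\subseteq C$ be the non-empty set of solutions. For $z\in Z$ we have $Qz=v$ and $F(z)=0$, so (4.2) gives
$$KL(z,u^k)-KL(z,u^{k+1})\ge KL(v,Qu^k), \tag{4.3}$$
where $Q$ and $v$ belong to the block used at step $k$.

The right sides are non-negative and have finite sum, so the ratios used at step $k$ tend to one. The multipliers $m$ are means of these ratios, and the entries of $w$ are means of the multipliers, so they too tend to one. Hence $u^{k+1}-u^k\to0$. Since every block is used once in any $N$ consecutive steps, it follows that $Q^{(n)}u^k\to v^{(n)}$ for each fixed $n$. All cluster points therefore lie in $Z$, and proposition 2.1 gives $u^k\to u^*\in Z$.

*The inconsistent case.* Let $N=1$, and let $Z$ be the set of minimizers of the continuous function $F$ on $C$. For $z\in Z$, (4.2) gives
$$KL(z,u^k)-KL(z,u^{k+1})\ge KL(Qz,Qu^k),$$
so $Qu^k\to Qz$. Every cluster point thus has the same image under $Q$ as $z$, and so lies in $Z$. Proposition 2.1 gives $u^k\to u^*\in Z$.

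*The limit.* In both cases we have shown that $Q^{(n)}z=Q^{(n)}u^*$ for all $z\in Z$ and all $n$. By (4.1) and (2.2), the difference $KL(z,u^k)-KL(u^*,u^k)$ is then independent of $k$. Comparing $k=0$ with $k\to\infty$, we obtain
$$KL(z,u^0)=KL(u^*,u^0)+KL(z,u^*)\qquad\text{for } z\in Z.$$
Since $\psi(x)=KL(\hat x,u^0)$, theorem 3.1 follows. □

## 5. The ABEMML algorithm

The ABEMML step, (5.1)–(5.7) in [1], determines $x_j^{k+1}\in(a_j,b_j)$ by
$$\frac{x_j^{k+1}-a_j}{b_j-x_j^{k+1}}=\frac{x_j^k-a_j}{b_j-x_j^k}\cdot\frac{1+\sum_{i\in S_n}P_{ij}(p_i^k-1)}{1+\sum_{i\in S_n}P_{ij}(q_i^k-1)}. \tag{5.1}$$
This is (2.4) with the arithmetic means
$$m(u)=\mathbf 1+Q^T\big(r(u)-\mathbf 1\big),\qquad\text{that is,}\qquad m(u)_s=\sum_iQ_{is}\,r_i(u)>0. \tag{5.2}$$
The cost is now
$$g(x)=KL(y-Pa,Px-Pa)+KL(Pb-y,Pb-Px).$$

**Theorem 5.1** (Byrne [1])**.** *Assume (1.2). If $y=Px$ has a solution in the box $a\le x\le b$, then for every partition into blocks the ABEMML sequence converges to such a solution. If $N=1$, then, with or without a solution, it converges to a minimizer of $g$ over the box.*

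The printed statement in [1] has $f$ in place of $g$, although the preceding text and the proof there use $g$. This is a misprint. Take $P=(\frac12,\frac12)^T$, $y=(5,9)^T$, $a=0$, $b=20$ and $N=1$. Then (5.1) gives $x^k=14$ for all $k\ge1$, whereas $f'(x)=\log\frac{x}{3(20-x)}$ vanishes at $x=15$.

## 6. Proof of convergence of ABEMML

Let $G(z)=KL(v,Qz)$ for the block in use. When $N=1$ we have $G(\hat x)=g(x)$. For $z\in C$ with $Qz>0$, (2.3) and (5.2) give
$$G(z)=\langle v,\log r(z)\rangle,\qquad \langle z,m(z)\rangle=\langle z,\mathbf 1\rangle=\sum_{j=1}^J(b_j-a_j). \tag{6.1}$$

The next proposition is the main point of the paper. It asks nothing of the comparison vector beyond finite cost.

**Proposition 6.1.** *For an ABEMML step from $u$ to $u'$ and every $z\in C$ with $Qz>0$,*
$$\langle z\,m(z),\log(u'/u)\rangle\ge G(u)-G(z). \tag{6.2}$$

**Proof.** Expand using (1.1), (5.2) and the equations $(Qz)_i\,r_i(z)=v_i$ for $i\ge1$:
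$$\begin{aligned}0&\le\sum_{i,s}Q_{is}\,z_s\,KL\!\left(r_i(z),\frac{r_i(u)}{t_s}\right)\\ &=\langle z\,m(z),\log t\rangle-\Big\langle v,\log\frac{r(u)}{r(z)}\Big\rangle+\Big\langle z,\frac{m(u)}{t}\Big\rangle-\langle z,m(z)\rangle.\end{aligned}$$
By (6.1), the second inner product is $G(u)-G(z)$. The last two cancel, because $m(u)/t=w$ is paired and so, by (2.1), (2.4) and (6.1),
$$\langle z,w\rangle=\langle u',w\rangle=\langle u,m(u)\rangle=\langle z,m(z)\rangle.\qquad\square$$

*The consistent case.* For a solution $z$ we have $m(z)=\mathbf 1$ and $G(z)=0$ in every block. By (2.2), inequality (6.2) is then exactly (4.3). The argument following (4.3) used only that inequality and the fact that the multipliers are means of the ratios. It therefore shows that $\{u^k\}$ converges to a solution.

*The inconsistent case.* Let $N=1$. The function $G:C\to[0,+\infty]$ is continuous and is finite at $u^0$. So its set $Z$ of minimizers is non-empty, and each $z\in Z$ has $Qz>0$.

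Fix $z\in Z$. The gradient of $KL(v,Q\,\cdot)$ at $z$ is $Q^T(\mathbf 1-r(z))=\mathbf 1-m(z)$. If $z_j$ and $z_{J+j}$ are both positive, we may transfer a small amount between them in either direction without leaving $C$. Minimality then forces $m(z)_j=m(z)_{J+j}$.

We can thus define $\lambda_j=\lambda_{J+j}=m(z)_s$, where $s$ is any member of $\{j,J+j\}$ with $z_s>0$. The vector $\lambda$ is positive and paired, and $z\,m(z)=\lambda z$. By (2.2), inequality (6.2) becomes
$$KL(\lambda z,\lambda u^k)-KL(\lambda z,\lambda u^{k+1})\ge G(u^k)-G(z)\ge0. \tag{6.3}$$
Summing over $k$ shows that $G(u^k)\to G(z)$, so every cluster point lies in $Z$. Proposition 2.1 completes the proof of theorem 5.1. □

## 7. Conclusions

Both convergence theorems of [1] follow from the pairing identity (2.1) and one use of $KL\ge0$ for each algorithm.

The larger saving is for ABEMML. The proof in [1] treats consistent and inconsistent data separately. For the latter it uses three doubly indexed arrays, a surrogate with two Pythagorean identities, monotonicity of the cost and a double inequality. Here proposition 6.1 covers both kinds of data, with one vanishing derivative to identify the weights. The weighted distance in (6.3) is Byrne's, and the pattern of summing a one-step estimate and passing to a cluster point is that of [5, 8, 9]. Zhao's estimate [9] relies on the multiplier being one on the support of a minimizer and on the absence of a normalization, and both properties fail on a box. Placing the full ratio $u'/u$ inside a single Kullback–Leibler term removes the two difficulties together.

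For ABMART the gain is more modest. Inequality (4.2) is (4.4) of [1], and it is the estimate that the Bregman theory [11–13] also supplies; the last display in its proof is the usual log-sum argument. What we remove is the surrogate and its minimization, along with the theory of Legendre functions. The single identity (4.1) replaces them and also identifies the limit.

Like [1], we prove nothing about inconsistent data with more than one block.
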